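# Optimizing F-Measures: A Short Proof that the Two Approaches Agree

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction can be optimal for the F-measure in two senses: it can come from the classifier with the best population score, or it can have the best expected score on the given test instances. Ye, Chai, Lee and Chieu (2012) showed that the two kinds of prediction have nearly the same expected and realized scores on large test sets. In this paper, we give a short, self-contained proof of their theorem. It needs neither uniform convergence nor any description of the decision-theoretic optimum. One identity and three variance computations show that the mean squared difference between the two $F_\beta$ scores is at most $36(1+\beta^{-2})^2/(n\pi_1)$, where $n\pi_1$ is the expected number of positive test instances. Both parts of the theorem follow by Markov's inequality, with or without its constraint on ties.

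## 1. Introduction

F-measures are widely used to evaluate binary predictions when the positive class is rare. An F-measure is a ratio of sums over the test set, so there are two natural ways to optimize it. Empirical utility maximization (EUM) aims at a classifier which labels one instance at a time and has the best population F-measure. The decision-theoretic approach (DTA) looks at all the test instances, and chooses the labels with the best expected F-measure. The main theorem of Ye et al. (2012, Theorem 8) states that, when the true distribution is known, the two optima are asymptotically equivalent in both expected and realized score.

Ye et al. derive the equivalence from an approximation of expected F-measures by population F-measures that holds uniformly over all probability thresholds. To use such an approximation, one must know that the DTA optimum is itself given by a threshold. This comes from the ranking principle of Lewis (1995), together with a constraint that instances of equal probability receive equal labels. Dembczyński et al. (2017) extended the equivalence to metrics satisfying monotonicity and Lipschitz-type conditions. Their argument also combines the threshold form of the optima with uniform convergence, which they obtain from a VC bound.

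Two ideas that we use are well established. The first is to subtract the optimal value from a ratio and clear the denominator (Dinkelbach, 1967). For F-measures, this gives the equation for the optimal threshold found by Zhao et al. (2013); see also Lipton et al. (2014). Chzhen (2019) gave the version for general $\beta$ with an exact formula for the excess score, and our Lemma 1 is a form of his Theorem 1 and Lemma 1. The second idea is to fix the test instances and replace label counts by their means, as in the semi-empirical approximations of Dembczyński et al. (2017) and Schultheis et al. (2023).

The closest recent work is that of Kotłowski et al. (2026). They track the Dinkelbach root online for linear-fractional metrics, and show that their algorithm, given the true conditional probabilities, comes within $O(n^{-1/2})$ of the DTA optimum in expectation. We therefore claim no novelty for using this root, or for this rate in expectation. A bound on expected regret does not by itself compare two realized scores on the same test set, which the theorem of Ye et al. also does.

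In this paper, we obtain the whole theorem from a single second-moment bound. In Section 2.1, we recall the optimal threshold. In Section 2.2, we write the realized score of any prediction as the optimal population score, plus a small error, minus a nonnegative penalty that does not depend on the labels. In Section 2.3, we observe that optimality in DTA lets us discard this penalty when we expand a square, and the equivalence follows. Section 3 comments on the test set size required. The appendix contains all proofs, and none of them relies on a result from the papers above.

## 2. Theoretical Analysis

Fix $\beta\in(0,\infty)$ and a distribution $P(X,Y)$ with $Y\in\{0,1\}$. Write $p(x)=P(1|x)$ and $\pi_1=P(Y=1)$. The test set consists of $n$ i.i.d. pairs $(x_i,y_i)$, collected in vectors $\mathbf x$ and $\mathbf y$, and $p_i=p(x_i)$. Expectations are over all the randomness unless conditioning is shown. We write $\|Z\|=(\mathrm E Z^2)^{1/2}$ and $a_+=\max(a,0)$.

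The F-measure of a prediction $\mathbf s\in\{0,1\}^n$, and the population F-measure of a classifier $\theta$ from instances to $\{0,1\}$, are

$$
F_\beta(\mathbf s,\mathbf y)=\frac{(1+\beta^2)\sum_i s_iy_i}{\beta^2\sum_i y_i+\sum_i s_i},
\qquad
F_\beta(\theta)=\frac{(1+\beta^2)\,\mathrm E[\theta(X)p(X)]}{\beta^2\pi_1+\mathrm E\,\theta(X)}.
$$

Both lie in $[0,1]$. We take $0/0=0$, although the proofs work for any fixed value in $[0,1]$. If $\pi_1=0$, all scores vanish almost surely and the equivalence is trivial, so we assume $\pi_1>0$.

A *set classifier* is a map $\mathbf x\mapsto\mathbf s(\mathbf x)\in\{0,1\}^n$, in which each predicted label may depend on all the instances. A classifier $\theta$ gives the set classifier $\theta(\mathbf x)=(\theta(x_i))_i$. All maps are taken to be measurable.

### 2.1. The Optimal Threshold

Let $\mathcal T$ consist of the classifiers $\mathrm I_\delta(x)=\mathrm I(p(x)>\delta)$ for $\delta\in[0,1]$, where $\mathrm I(\cdot)$ denotes an indicator. The function $\delta\mapsto \mathrm E(p(X)-\delta)_+-\beta^2\pi_1\delta$ is continuous, positive at $0$ and negative at $1$. Hence there is a $\tau\in(0,1)$ with

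$$
\mathrm E(p(X)-\tau)_+=\beta^2\pi_1\tau. \tag{1}
$$

Define the *cost* of giving the label $s\in\{0,1\}$ to $x$ by

$$
c(s,x)=(p(x)-\tau)_+-s\,(p(x)-\tau)\ \ge 0.
$$

**Lemma 1.** *Every classifier $\theta$ satisfies $F_\beta(\theta)\le(1+\beta^2)\tau$, with equality if and only if $c(\theta(X),X)=0$ almost surely.*

The classifier $\mathrm I_\tau$ has zero cost, so $F_\beta$ attains its maximum on $\mathcal T$. From now on, $t^*$ denotes any maximizer in $\mathcal T$. By the lemma, $F_\beta(t^*)=(1+\beta^2)\tau$, and $t^*$ has zero cost almost surely.

### 2.2. A Decomposition of the Realized Score

The same cost governs the score on a finite test set. For a set classifier $\mathbf s$, define the *penalty*

$$
\ell(\mathbf s)=\frac{(1+\beta^2)\sum_i c(s_i,x_i)}{\beta^2n\pi_1+\sum_i s_i}.
$$

It is nonnegative, it is a function of $\mathbf x$ alone, and $\ell(t^*)=0$ almost surely.

**Lemma 2.** *For every set classifier $\mathbf s$ and every $n\ge1$,*

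$$
F_\beta(\mathbf s(\mathbf x),\mathbf y)=F_\beta(t^*)-\ell(\mathbf s)+R(\mathbf s),
\qquad\text{where}\quad
\|R(\mathbf s)\|\le\frac{3(1+\beta^{-2})}{\sqrt{n\pi_1}}.
$$

No measure of the complexity of $\mathbf s$ appears. A set classifier never sees the labels, so it is a fixed vector once $\mathbf x$ is given. The inequality $c\ge0$ holds pointwise, however $\mathbf s$ adapts to the instances. These two facts take the place of uniform convergence.

### 2.3. Asymptotic Equivalence

We now compare $t^*$ with any set classifier that is at least as good in conditional expectation.

**Theorem 3.** *Let $\mathbf s$ be a set classifier, and let $\Delta=F_\beta(\mathbf s(\mathbf x),\mathbf y)-F_\beta(t^*(\mathbf x),\mathbf y)$. If $\mathrm E[\Delta\mid\mathbf x]\ge0$ almost surely, then*

$$
\mathrm E\,\Delta^2\le\frac{36(1+\beta^{-2})^2}{n\pi_1}.
$$

This gives Theorem 8 of Ye et al. (2012), with an explicit test set size.

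**Theorem 4.** *Let $\mathbf s^*(\mathbf x)$ maximize $\mathrm E[F_\beta(\mathbf s,\mathbf y)\mid\mathbf x]$ over the vectors $\mathbf s\in\{0,1\}^n$ such that*

$$
\{p_i: s_i=1\}\cap\{p_i: s_i=0\}=\emptyset. \tag{2}
$$

*Given $\epsilon,\eta>0$, put $N=36(1+\beta^{-2})^2/(\pi_1\epsilon^2\eta)$. For every $n>N$, each of the following holds with probability at least $1-\eta$:*

*(a)* $\ \mathrm E[F_\beta(t^*(\mathbf x),\mathbf y)\mid\mathbf x]\le \mathrm E[F_\beta(\mathbf s^*(\mathbf x),\mathbf y)\mid\mathbf x]<\mathrm E[F_\beta(t^*(\mathbf x),\mathbf y)\mid\mathbf x]+\epsilon$;

*(b)* $\ |F_\beta(t^*(\mathbf x),\mathbf y)-F_\beta(\mathbf s^*(\mathbf x),\mathbf y)|<\epsilon$.

*The same is true if the constraint (2) is dropped.*

Part (a) compares expected scores and part (b) compares realized scores. The distribution of $p(X)$ may have atoms, even at $\tau$, and neither optimum needs to be unique. The proof is unchanged if $\mathcal T$ is enlarged by the classifiers $\mathrm I(p(x)\ge\delta)$, a variant that Ye et al. also state.

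## 3. Size of the Test Set

The two observations in this section are not needed for Theorem 4.

### 3.1. Dependence on the Confidence Level

Avoiding uniform convergence does not mean giving up exponential tails. The same decomposition yields an $N$ that is logarithmic in $1/\eta$.

**Theorem 5.** *In the setting of Theorem 4, for every $n\ge1$ and $0<\epsilon\le1$, statements (a) and (b) hold together with probability at least*

$$
1-2\exp\!\left(-\frac{n\pi_1\epsilon^2}{576(1+\beta^{-2})^2}\right).
$$

### 3.2. Dependence on the Positive Ratio

Ye et al. fix the distribution and write $N_{\beta,\epsilon,\eta}$. Our $N$ depends on the distribution only through the factor $1/\pi_1$, and this factor cannot be avoided.

Take $\beta=1$ and $n\ge4$. Let $p(X)$ equal $1$, $1/3$ and $0$ with probabilities $1/n$, $1/n$ and $1-2/n$. Then $\pi_1=4/(3n)$ and $\tau=3/7$, so $t^*$ selects only the instances with $p(x)=1$. With probability tending to $e^{-2}/24$, four test instances have $p_i=1/3$ and the rest have $p_i=0$.

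On this event $t^*$ selects nothing, and its expected score is at most $(2/3)^4$ under any of the conventions for $0/0$. If $B$ of the four instances are positive, selecting all four scores $2B/(4+B)\ge B/4$, so its expected score is at least $1/3$. The gap in (a) then exceeds $1/8$. Thus, for small fixed $\epsilon$ and $\eta$, the test set size must in general be at least of order $1/\pi_1$.

## 4. Conclusion

We proved the asymptotic equivalence of EUM and DTA from one decomposition of the realized F-measure. The only property of the DTA optimum that we used is that it is at least as good as the optimal threshold in conditional expectation. The result therefore also covers approximate DTA algorithms with this property.

We assumed that the true conditional distribution is known. Comparing the two approaches under a misspecified model, where the experiments of Ye et al. show that they can differ substantially, requires further ideas.

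## Appendix. Proofs

**Proof for Lemma 1.** By the definition of $F_\beta(\theta)$ and eq. (1),

$$
\big(\beta^2\pi_1+\mathrm E\,\theta(X)\big)\left(\frac{F_\beta(\theta)}{1+\beta^2}-\tau\right)
=\mathrm E[\theta(X)(p(X)-\tau)]-\beta^2\pi_1\tau
=-\mathrm E\,c(\theta(X),X).
$$

The first factor is positive and $c\ge0$, which gives both claims. ∎

**Proof for Lemma 2.** Let $f=F_\beta(\mathbf s(\mathbf x),\mathbf y)/(1+\beta^2)$, and define

$$
U=\sum_i s_i(y_i-p_i),\qquad
V=\sum_i\big[(p_i-\tau)_+-\beta^2\pi_1\tau\big],\qquad
W=\sum_i(y_i-\pi_1).
$$

We have $f\cdot(\beta^2\sum_i y_i+\sum_i s_i)=\sum_i s_iy_i$, even when the bracket is zero. Hence, with $D=\beta^2n\pi_1+\sum_i s_i$,

$$
D(f-\tau)=\sum_i s_i(y_i-\tau)-\beta^2n\pi_1\tau-\beta^2fW
=U+V-\beta^2fW-\sum_i c(s_i,x_i).
$$

Multiplying by $(1+\beta^2)/D$ gives the decomposition, with $R(\mathbf s)=(1+\beta^2)(U+V-\beta^2fW)/D$. Since $D\ge\beta^2n\pi_1$ and $0\le\beta^2f\le1$,

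$$
|R(\mathbf s)|\le\frac{1+\beta^{-2}}{n\pi_1}\big(|U|+|V|+|W|\big). \tag{3}
$$

Given $\mathbf x$, the terms of $U$ are independent with mean zero. The sums $V$ and $W$ each have i.i.d. terms with mean zero, by eq. (1) in the case of $V$. Therefore

$$
\mathrm E U^2=\mathrm E\sum_i s_ip_i(1-p_i),\qquad
\mathrm E V^2\le n\,\mathrm E[p(X)^2],\qquad
\mathrm E W^2=n\pi_1(1-\pi_1).
$$

Each is at most $n\pi_1$. The bound on $\|R(\mathbf s)\|$ follows from (3) and the triangle inequality. ∎

**Proof for Theorem 3.** Write $\ell=\ell(\mathbf s)$. Since $\ell(t^*)=0$ almost surely, Lemma 2 gives $\Delta+\ell=R(\mathbf s)-R(t^*)$ almost surely. Since $\ell$ is a nonnegative function of $\mathbf x$, we have $\mathrm E[\ell\Delta]=\mathrm E\big[\ell\,\mathrm E[\Delta\mid\mathbf x]\big]\ge0$. Expanding the square,

$$
\mathrm E\,\Delta^2\le\mathrm E(\Delta+\ell)^2=\|R(\mathbf s)-R(t^*)\|^2\le\frac{36(1+\beta^{-2})^2}{n\pi_1}.\qquad ∎
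$$

**Proof for Theorem 4.** Define $\Delta$ as in Theorem 3, with $\mathbf s=\mathbf s^*$. The vector $t^*(\mathbf x)$ satisfies (2), so it is a candidate in the maximization whether or not (2) is imposed. Thus $\mathrm E[\Delta\mid\mathbf x]\ge0$, which is the first inequality in (a). For $n>N$, Jensen's inequality and Theorem 3 give

$$
\mathrm E\big[(\mathrm E[\Delta\mid\mathbf x])^2\big]\le\mathrm E\,\Delta^2<\epsilon^2\eta.
$$

By Markov's inequality, each of the events $\mathrm E[\Delta\mid\mathbf x]\ge\epsilon$ and $|\Delta|\ge\epsilon$ has probability less than $\eta$. ∎

This completes the proof of the equivalence theorem. It remains to prove the refinement in Section 3.1.

**Proof for Theorem 5.** Let $\kappa=1+\beta^{-2}$ and $\xi=R(\mathbf s^*)-R(t^*)$. Let $M$ be the average of the six absolute values that appear when (3) is applied to $\mathbf s^*$ and to $t^*$, so that $|\xi|\le6\kappa M/(n\pi_1)$.

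With $\ell=\ell(\mathbf s^*)$, we have $\Delta=\xi-\ell$ and $\mathrm E[\Delta\mid\mathbf x]\ge0$, so $0\le\ell\le\mathrm E[\xi\mid\mathbf x]$. Hence both $|\Delta|$ and $\mathrm E[\Delta\mid\mathbf x]$ are almost surely at most $12\kappa A/(n\pi_1)$, where $A=(M+\mathrm E[M\mid\mathbf x])/2$.

The terms of $U$, $V$ and $W$ lie in $[-1,1]$, and $e^u\le1+u+u^2$ on this interval. For $|\lambda|\le1$, it follows that $\mathrm E[e^{\lambda U}\mid\mathbf x]\le\prod_i(1+\lambda^2p_i)$, and so

$$
\mathrm E\,e^{\lambda U}\le(1+\lambda^2\pi_1)^n\le e^{\lambda^2n\pi_1}.
$$

The same bound holds for $V$ and $W$, whose i.i.d. terms have mean zero and variance at most $\pi_1$. Thus, for $0<\lambda\le1$, the bound $\mathrm E\,e^{\lambda Z}\le2e^{\lambda^2n\pi_1}$ holds for $Z=|U|,|V|,|W|$. By Jensen's inequality, it also holds for $Z=M$, for $Z=\mathrm E[M\mid\mathbf x]$ and for $Z=A$. Markov's inequality with $\lambda=\epsilon/(24\kappa)$ now gives

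$$
\mathrm P\!\left(A\ge\frac{\epsilon n\pi_1}{12\kappa}\right)
\le2\exp\!\left(\lambda^2n\pi_1-\frac{\lambda\epsilon n\pi_1}{12\kappa}\right)
=2\exp\!\left(-\frac{n\pi_1\epsilon^2}{576\kappa^2}\right).\qquad ∎
$$
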